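# A Short Proof of the SORF Signature Kernel Bias Bound, with the Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Orthogonal Random Features (SORF) make random approximations of the signature kernel cheaper, at the price of a bias. Yang, Wang, Guo and Yang bound this bias by $O(\log d/d)$ in block dimension $d$. Their proof estimates a Hessian term by term on a high-probability event, treats the exceptional event separately, and carries the error through the signature levels by induction. We give a shorter proof that needs none of these steps. Jensen's inequality bounds the bias of the base kernel at complex arguments, Cauchy's estimate then bounds its Hessian, and one product inequality handles all signature levels. The proof is self-contained and gives a stronger theorem: the factor $C_H(\alpha)\log d$, where $C_H(\alpha)>490$, is replaced by $24$. We also show that the resulting rate $1/d$ is optimal.

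## 1 Introduction

The signature kernel [6] compares two sequences through ordered products of increments of a base kernel. Random Fourier Signature Features (RFSF) [9] approximate it with an independent random feature map at each level. In the forecasting model RUBATO, Yang et al. [10] use SORF [11] for these maps. Their main theorem [10, Theorem 2] bounds the bias caused by this choice. Most of the work lies in bounding the Hessian of the base-kernel bias, which presents two challenges.

**Challenge 1: Comparing a random product of cosines with a Gaussian.** The mean SORF kernel is the expectation of a product of cosines. Taking its logarithm requires every angle to be small. This leads to a tail bound, a union bound, an exceptional event and a factor $\log d$.

We use a scalar inequality that holds in the whole complex plane, so large angles need no special treatment. The squared moduli of the angles have a fixed sum and can serve as weights in Jensen's inequality. This reduces the estimate to a single sum of random signs.

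**Challenge 2: Controlling second derivatives.** Differentiating the error twice produces several terms, each of which needs its own estimate.

We never compute these terms. Our bound on the values of the bias holds at complex points, so Cauchy's estimate on a unit circle bounds the Hessian.

**Contributions.**

- We give a short, complete proof of the bias theorem of [10], including its Hessian lemma (Appendices A.1–A.3).
- We remove the logarithm from both the bound and the dimension requirement, with explicit constants.
- We prove a lower bound of the same order in $d$.

## 2 Related Work

**Signature methods.** The discrete signature kernel and its expansion over increasing index tuples are due to Király and Oberhauser [6]. Tóth et al. [9] use independence across levels to make RFSF unbiased. The closest work is that of Yang et al. [10], which contains the only earlier proof of the SORF signature bound that we know of. We keep their reduction to a Hessian bound through a double integral. We also keep their opening step, which averages over one sign matrix and factors the Gaussian out of the resulting product of cosines. Both steps are proved again below.

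**Random feature approximations.** Random Fourier features originate with Rahimi and Recht [8]. Yu et al. [11] introduced SORF and bounded its pointwise bias by $6\|z\|/(\sigma\sqrt d)$. For one coordinate of two composed randomized Hadamard transforms, Zilca and Mendelson [12] and Ben-Basat et al. [1] obtain normal approximation rates $O(\sqrt{\log d/d})$ and $O(d^{-1/2})$, respectively. The latter avoid the logarithm by using moments of the coordinates in place of their maximum, as we do. These rates are too slow to give the theorem considered here.

**Sums of random signs.** Our tools are classical. Haagerup [4] used convexity, with squared coefficients as weights, to bound products of cosines. Comparing even moments of sign sums with Gaussian moments is the standard proof of Khintchine's inequality [5]. Cauchy's estimate is a standard way to control derivatives of characteristic functions [2]. Errors of order $1/d$ in normal approximation with generic weights appear in Klartag and Sodin [7]; see also [3]. Our contribution is to combine these tools into a direct proof for SORF.

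## 3 Preliminaries

### 3.1 Problem Setup

Let $x=(x_0,\dots,x_S)$ and $y=(y_0,\dots,y_T)$ be paths in a convex set $\mathcal X\subset\mathbb R^d$ of diameter at most $R$. The dimension $d$, written $d_H$ in [10], is a power of two. The base kernel is $k(z)=\exp(-z^\top z/(2\sigma^2))$ with $\sigma>0$. Our only further assumption is

$$d\ge (2R/\sigma)^4, \tag{1}$$

and it may be omitted when $d\le 8$.

**Notation.** Put $\Delta x_i=x_i-x_{i-1}$ and $V_x=\sum_i\|\Delta x_i\|$, and likewise for $y$. Let $\omega=V_xV_y$ and $L_k=1/\sigma^2$. For $z\in\mathbb C^d$ we distinguish $z^\top z=\sum_j z_j^2$ from $\|z\|^2=\sum_j|z_j|^2$. The spectral norm of a matrix is $\|\cdot\|_2$. A *random sign* is uniform on $\{-1,1\}$.

### 3.2 Signature kernel

For a function $F$ on $\mathbb R^d$, write

$$\delta^2_{i,j}F=F(x_i-y_j)-F(x_i-y_{j-1})-F(x_{i-1}-y_j)+F(x_{i-1}-y_{j-1}).$$

The level-$m$ signature kernel is $K^{(m)}=K^{(m)}_{S,T}$, where $K^{(0)}_{s,t}=1$ and $K^{(m)}_{s,t}=\sum_{i\le s,\,j\le t}K^{(m-1)}_{i-1,j-1}\,\delta^2_{i,j}k$. Written out, this is

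$$K^{(m)}=\sum_{\substack{1\le i_1<\dots<i_m\le S\\ 1\le j_1<\dots<j_m\le T}}\ \prod_{p=1}^m\delta^2_{i_p,j_p}k. \tag{2}$$

### 3.3 Structured Fourier features

A SORF block is the matrix $W=\frac{\sqrt d}{\sigma}HD_1HD_2HD_3$. Here $H$ is the orthogonal Walsh–Hadamard matrix, with entries $\pm d^{-1/2}$, and $D_1,D_2,D_3$ are diagonal matrices of mutually independent random signs. The entries of $\sqrt d\,H$ are $\pm1$, so every row of $W$ has the form

$$w^\top=\sigma^{-1}\xi^\top HD_2HD_3, \tag{3}$$

where $\xi$ is a vector of independent random signs, independent of $(D_2,D_3)$.

The SORF kernel $\tilde k(z)$ is the average of $\cos(w^\top z)$ over a fixed set of rows from one or more blocks. Its bias is

$$h(z)=\mathbb E\,\tilde k(z)-k(z).$$

The RFSF estimator $\tilde K^{(m)}$ is obtained from (2) by replacing $k$ in the $p$-th factor with $\tilde k_p$, where $\tilde k_1,\dots,\tilde k_m$ are independent SORF kernels.

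## 4 SORF Signature Kernel Bias Bound

The following results hold under the assumptions of Section 3.1, with

$$\epsilon=\frac{24}{\sigma^2 d}.$$

They are numbered as their counterparts in [10] and proved in Appendix A.

**Lemma 1.** *Every $z\in\mathbb R^d$ with $\|z\|\le R$ satisfies $\|\nabla^2h(z)\|_2\le\epsilon$.*

**Theorem 2.** *For every $m\ge1$,*

$$\mathcal B^{(m)}:=\left|\mathbb E\,\tilde K^{(m)}-K^{(m)}\right|\le\frac{\left[(L_k+\epsilon)^m-L_k^m\right]\omega^m}{(m!)^2}. \tag{4}$$

**Corollary 3.** *We have $\mathcal B^{(m)}\le m\epsilon(L_k+\epsilon)^{m-1}\omega^m/(m!)^2$. The kernel truncated at any level $M$ has bias at most $\epsilon\omega\, e^{(L_k+\epsilon)\omega}$. For fixed $\sigma$ and $\omega$, this is $O(1/d)$ uniformly in $M$.*

## 5 Comparison and Sharpness

### 5.1 Recovering the Original Theorem

Theorem 2 of [10] is (4) with $\epsilon$ replaced by $C_H(\alpha)\log d/(\sigma^2d)$. There $\alpha>2$ and $C_H(\alpha)=6(\alpha+1)C''$ with $C''\approx27.3$. Hence $C_H(\alpha)\log d>490\log 2>24$ for all $d\ge2$. The right side of (4) increases with $\epsilon$, so our bound implies theirs.

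Their dimension requirement is

$$d/\log d\ge c\max\{(R/\sigma)^2,(R/\sigma)^4\},$$

with an unspecified constant $c$. It is used to guarantee $\sqrt{2(\alpha+1)}\,(R/\sigma)\sqrt{\log d/d}\le\pi/4$, which calls for $c\ge32(\alpha+1)/\pi^2>9$. For $d\ge16$ we then have $c\log d>16$, so (1) holds. For $d\le8$ we need no condition. Their theorem therefore follows in full. Any smaller $c>0$ also gives (1) beyond the absolute threshold $d\ge e^{16/c}$.

### 5.2 Structure of the Two Proofs

Table 1 lists the steps that have been replaced.

Table 1: The two proofs after the common reduction to a product of cosines.

| Task | Yang et al. [10] | This paper |
|---|---|---|
| Scalar estimate | Local bounds on the remainder of $\log\cos$ and on two of its derivatives | One global inequality |
| Random angles | Hoeffding's inequality, a union bound, and separate Hessian bounds on two events | Jensen's inequality and one Gaussian integral |
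| Hessian | Three product-rule terms, two absorbed remainders, and a numerically maximized envelope | Cauchy's estimate |
| Signature levels | Induction with three error terms and a summation lemma | A termwise bound in (2) |

### 5.3 Sharpness

**Proposition 4.** *Let $x=y=(0,z)$ with $\|z\|=\sigma$. For every power of two $d$,*

$$\frac1{11d}\le\mathcal B^{(1)}\le\frac{24}{d}.$$

Yang et al. report an empirical pointwise decay of about $d^{-1.8}$ and suggest that their bound can be tightened. The logarithm can indeed be removed, but Proposition 4 shows that no general bound decays faster than $1/d$.

## 6 Conclusion

The SORF signature bias theorem follows from one estimate on the values of the base-kernel bias in a complex ball. This route shortens the proof and gives the optimal order in the block dimension.

**Limitations.** Like the original statement, ours requires $d$ to grow with $(R/\sigma)^4$ and concerns the mean of the ideal estimator. It does not bound the variance or the effect of later attention layers. We have not optimized the constant $24$.

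## A Full Proofs

**Normalization.** Dividing all points by $\sigma$ reduces each statement to the case $\sigma=1$, which we now assume. Thus $L_k=1$ and $\epsilon=24/d$.

### A.1 Supporting Lemmas

We use two elementary facts. First, if $|a_p|\le A_p$ and $|b_p|\le B_p$, then multiplying out gives

$$\Big|\prod_p(a_p+b_p)-\prod_pa_p\Big|\le\prod_p(A_p+B_p)-\prod_pA_p. \tag{5}$$

Second, if $\mathbb E\,ww^\top=I$, then the second derivative of $z\mapsto\mathbb E\cos(w^\top z)$ along a real unit vector $v$ has modulus at most $\mathbb E(w^\top v)^2=1$. This applies to a standard Gaussian vector and to the rows (3), so

$$\|\nabla^2k\|_2\le1\quad\text{and}\quad\|\nabla^2h\|_2\le2\qquad\text{on }\mathbb R^d. \tag{6}$$

**Lemma 5.** *The function $f(b)=e^{b^2/2}\cos b$ satisfies $|f(b)-1|\le e^{|b|^4/4}-1$ for all $b\in\mathbb C$.*

*Proof.* We have

$$f'(b)=e^{b^2/2}(b\cos b-\sin b)=-e^{b^2/2}\int_0^bt\sin t\,dt.$$

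Comparing power series gives $|\sin t|\le|t|e^{|t|^2/2}$. Hence, with $r=|b|$,

$$|f'(b)|\le\tfrac13r^3e^{r^2}\le r^3e^{r^4/4},$$

because $r^2\le1+r^4/4$ and $e<3$. Now integrate along the segment from $0$ to $b$. $\square$

**Lemma 6.** *Let $X=|\sum_\ell c_\ell\eta_\ell|$, where $c\in\mathbb C^d$ is a unit vector and the $\eta_\ell$ are independent random signs. Then $\mathbb E[X^2e^{\lambda X^2}]\le1+8\lambda$ for $0\le\lambda\le1/4$.*

*Proof.* Let $G,G_1,\dots,G_d$ be independent standard Gaussians. For each integer $p\ge0$ we have $0\le\mathbb E\eta_\ell^p\le\mathbb EG_\ell^p$. Multiplying out $X^{2n}=(\sum c_\ell\eta_\ell)^n(\sum\bar c_\ell\eta_\ell)^n$ therefore gives

$$\mathbb EX^{2n}\le\mathbb E\Big(\sum_\ell|c_\ell|G_\ell\Big)^{2n}=\mathbb EG^{2n}.$$

Summing the exponential series,

$$\mathbb E[X^2e^{\lambda X^2}]\le\mathbb E[G^2e^{\lambda G^2}]=(1-2\lambda)^{-3/2}.$$

The last expression is convex in $\lambda$, and it is at most $1+8\lambda$ at both $\lambda=0$ and $\lambda=1/4$. $\square$

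### A.2 Proof of Lemma 1

A SORF block takes finitely many values, so the formulas defining $k$ and $h$ give entire functions on $\mathbb C^d$.

**Factorization.** Fix $z\in\mathbb C^d$ and put $\beta=HD_2HD_3z$. The matrix $HD_2HD_3$ is real and orthogonal, so $\sum_j\beta_j^2=z^\top z$ and $\sum_j|\beta_j|^2=\|z\|^2$. By (3), $w^\top z=\xi^\top\beta$. Independence of the signs gives $\mathbb E_\xi e^{\pm\mathrm i\xi^\top\beta}=\prod_j\cos\beta_j$. Therefore

$$h(z)=\mathbb E\prod_j\cos\beta_j-k(z)=k(z)\,\mathbb E\Big[\prod_jf(\beta_j)-1\Big]. \tag{7}$$

**Jensen's inequality.** Suppose $0<\|z\|^4\le d$, and set

$$X_j=\frac{\sqrt d\,|\beta_j|}{\|z\|},\qquad\lambda=\frac{\|z\|^4}{4d}\le\frac14.$$

The weights $X_j^2/d$ sum to one. Apply (5) with $a_j=A_j=1$ and $b_j=f(\beta_j)-1$, using Lemma 5, and then use convexity of the exponential:

$$1+\Big|\prod_jf(\beta_j)-1\Big|\le\exp\Big(\sum_j\frac{|\beta_j|^4}{4}\Big)=\exp\Big(\sum_j\frac{X_j^2}{d}\cdot\lambda X_j^2\Big)\le\frac1d\sum_jX_j^2e^{\lambda X_j^2}.$$

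Given $D_3$, each $X_j$ has the form required by Lemma 6, with $\eta_\ell=(D_2)_{\ell\ell}$ and $c_\ell=\sqrt d\,H_{j\ell}(HD_3z)_\ell/\|z\|$. The right side thus has expectation at most $1+8\lambda$. Together with (7) and $h(0)=0$, this proves

$$|h(z)|\le\frac{2\|z\|^4}{d}\,|k(z)|\qquad\text{for all }z\in\mathbb C^d\text{ with }\|z\|^4\le d. \tag{8}$$

**Cauchy's estimate.** If $d\le8$, the lemma follows from (6), since $2\le24/d$. Otherwise $d\ge16$. By (1), both $1$ and $R$ are then at most $d^{1/4}/2$.

Take real vectors $z,v$ with $\|z\|\le R$ and $\|v\|=1$. For $t\in\mathbb C$ with $|t|=1$, put $\zeta=z+tv$ and $q=\|\zeta\|^2$. Then $\|\zeta\|\le R+1\le d^{1/4}$, and

$$|k(\zeta)|=\exp\big(\|\operatorname{Im}\zeta\|^2-q/2\big)\le e^{1-q/2}.$$

Since $q^2e^{-q/2}\le16/e^2$ for $q\ge0$, inequality (8) gives $|h(\zeta)|\le32/(ed)$. An entire function $\phi$ of one variable satisfies $|\phi''(0)|\le2\max_{|t|=1}|\phi(t)|$. Taking $\phi(t)=h(z+tv)$, we obtain

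$$|v^\top\nabla^2h(z)\,v|\le\frac{64}{ed}<\frac{24}{d}.$$

The Hessian is real and symmetric, so this bounds its spectral norm. $\square$

### A.3 Proof of Theorem 2 and Corollary 3

For smooth $F$, the fundamental theorem of calculus gives

$$\delta^2_{i,j}F=-\int_0^1\!\!\int_0^1\Delta x_i^\top\,\nabla^2F\big(x_{i-1}+s\Delta x_i-y_{j-1}-t\Delta y_j\big)\,\Delta y_j\,ds\,dt.$$

By convexity, the argument of $\nabla^2F$ is a difference of two points of $\mathcal X$, so its norm is at most $R$. From (6) and Lemma 1,

$$|\delta^2_{i,j}k|\le L_k\|\Delta x_i\|\|\Delta y_j\|,\qquad|\delta^2_{i,j}h|\le\epsilon\|\Delta x_i\|\|\Delta y_j\|.$$

The levels are independent, so $\mathbb E\tilde K^{(m)}$ is the sum (2) with $k+h$ in place of $k$. Applying (5) to each term gives

$$\mathcal B^{(m)}\le\big[(L_k+\epsilon)^m-L_k^m\big]\Big(\sum_{i_1<\dots<i_m}\prod_p\|\Delta x_{i_p}\|\Big)\Big(\sum_{j_1<\dots<j_m}\prod_p\|\Delta y_{j_p}\|\Big).$$

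Each product in the first sum occurs $m!$ times in the expansion of $V_x^m$, so that sum is at most $V_x^m/m!$. The second is at most $V_y^m/m!$ for the same reason. This proves (4). $\square$

For Corollary 3, the mean value theorem gives $(L_k+\epsilon)^m-L_k^m\le m\epsilon(L_k+\epsilon)^{m-1}$. Sum the resulting bounds over $m$, using $m/(m!)^2\le1/(m-1)!$. $\square$

### A.4 Proof of Proposition 4

Here $R=\omega=1$, so Theorem 2 applies for every power of two $d$ and gives the upper bound.

For the lower bound, $h$ is even and $h(0)=0$, so $\mathcal B^{(1)}=|\delta^2_{1,1}h|=2|h(z)|$. Integrating $\tan t\ge t+t^3/3$ gives $0<f(b)\le e^{-b^4/12}$ for real $|b|\le1$. In (7), $\beta$ is now a real unit vector, so $|\beta_j|\le1$ and $\sum_j\beta_j^4\ge1/d$. Hence $\prod_jf(\beta_j)\le e^{-1/(12d)}$ for every choice of signs. Using $1-e^{-u}\ge u/(1+u)$ for $u\ge0$, we conclude that

$$\mathcal B^{(1)}\ge2e^{-1/2}\big(1-e^{-1/(12d)}\big)\ge\frac{2e^{-1/2}}{12d+1}\ge\frac1{11d}.\qquad\square$$
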